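# Bearing-Only Tracking Control of a Multi-rotor UAV and the Critical Target Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-rotor unmanned aerial vehicle (UAV) in upright flight that follows a point target while measuring only the direction to it. The target has acceleration at most $h$ and is otherwise arbitrary, so no maneuver makes the range observable. For controllers with a positive reaction time, one critical value $h^*$ separates two extremes. Above it, the error cannot be kept uniformly bounded, even with exact continuous bearings. Below it, a sampled-data controller drives the position and velocity errors to zero from every initial state, despite sufficiently small persistent bearing errors. The thrust stays positive and bounded. The moment and sampling rate grow as the error vanishes, and a moment limit $\bar M$ leaves an ultimate position error $O(1/\bar M)$. For thrust-to-weight ratios in $(1,1.26]$ or $[5.92,\infty)$, we prove that $h^*$ equals the limit under full state information. It is always at least $\sqrt5/6$ of that limit, and it is strictly smaller than that limit for ratios near 2.

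**Keywords:** bearing-only control, multi-rotor UAV, non-cooperative target, thrust saturation.

## 1 Introduction

Multi-rotor UAVs are often asked to follow or dock with vehicles that do not share their plans. The geometric controller [2] and recent global designs [3, 4] presuppose that the reference position is available. Kumar, Roy and Sujit [1] considered a reference whose position and heading are measured but whose derivatives are not. Assuming four bounded derivatives, they obtained an ultimate error bound with positive, saturated thrust. Their projection filter uses one piece of prior knowledge, a bound on the target's acceleration.

The sensor that motivates such problems is a camera, which reports a direction rather than a position. The classical theory recovers the range when the target follows a polynomial motion model and the observer performs a maneuver of higher order [5, 6]. Recent work enhances this observability by guidance [7], or adds the target's apparent size [8] or attitude [9]. Optical-flow landing [10] similarly relies on an extended surface. Bearing-based interception [11] does not match the target's velocity, and the bearing-only pursuit games in [12, 13] have players without inertia.

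This paper asks what is possible when the acceleration bound of [1] is the only knowledge about the target and the bearing is the only measurement of its location. The range is then unobservable (Remark 1), so it cannot be reconstructed and passed to a position controller. We are not aware of an earlier published rendezvous guarantee in this setting.

Let $F>g$ be the largest thrust per unit mass. In upright flight, full state information allows tracking exactly when $h<h_0:=\min\{g,F-g\}$. Let $h^*$ be the corresponding limit for uniformly bounded tracking from exact bearings, by controllers with a positive reaction time. We prove three results.

- **Bounded tracking and exact rendezvous have the same threshold (Theorem 1).** For every $h<h^*$, the rigid-body UAV can achieve global exponential rendezvous from sampled bearings of a fixed finite resolution, provided the moment and sampling rate are unrestricted. With both bounded, it achieves an ultimate error bound.
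- **Range is often unnecessary (Theorem 2).** We have $h^*\ge\min\{h_0,\sqrt{F^2+g^2}/6\}$. Thus $h^*=h_0$ when $F/g\le1.26$ or $F/g\ge5.92$.
- **An acceleration advantage is not always enough (Theorem 3).** For $F/g$ near 2, we have $h^*<h_0$.

We assume an all-round sensor and do not consider collision avoidance. The proofs borrow constant-bearing guidance, range from self-acceleration [14], information sets [15], zooming [16], contraction under dilations [17] and differential flatness [18].

Section 2 sets up the problem, Section 3 gives the controllers, and Section 4 proves the theorems. Section 5 lists what remains open. The lemmas are proved in the Appendix.

## 2 Problem Formulation and Preliminaries

### 2.1 Notations

The closed unit ball of $\mathbb R^3$ is $B$, and $e_1,e_2,e_3$ is the standard basis, with $e_3$ pointing down. For $X=(p,\dot p)$, let
$$N(X)=\max\{\|p\|^{1/2},\|\dot p\|\},\qquad \mathcal B_s=\{X:N(X)\le s\}.$$
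The letter $C$ denotes a positive constant that may change between occurrences.

### 2.2 Multi-rotor Dynamics

We use the model of [1, 2],
$$m\ddot x=mge_3-fRe_3,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega=-\Omega\times J\Omega+M,\tag{1}$$
with position $x$, attitude $R\in SO(3)$, angular velocity $\Omega$, moment $M$ and thrust $0\le f\le mF$, where $F>g$.

Flight is *upright* if $e_3^TRe_3\ge0$, as it is for the commanded attitude in [1]. The acceleration $u=\ddot x$ then lies in the half ball
$$U=\{ge_3-a:\ \|a\|\le F,\ a_3\ge0\}.\tag{2}$$
Note that $h_0B\subset U$ and $\bar u:=\max_U\|u\|=\sqrt{F^2+g^2}$.

### 2.3 Control Objective

The UAV should converge to a target $x_d(t)$ and to a measured heading $\psi_d(t)$.

**Assumption 1.** The velocity $\dot x_d$ is Lipschitz with a known constant $h>0$, and $\psi_d$ is uniformly continuous.

The error $p=x-x_d$ satisfies
$$\ddot p=u+w,\qquad u\in U,\quad\|w\|\le h.\tag{3}$$
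A *record* is a function $y(t)$ whose values are unit vectors. A trajectory *fits* it if $p(t)\in\mathbb R_{\ge0}\,y(t)$ at all times. Thus $y$ is the exact bearing when $p\ne0$ and is arbitrary when $p=0$.

**Definition 1.** An *ideal controller* has decision times $0=t_0<t_1<\cdots$. At $t_k$ it chooses $t_{k+1}$ and a measurable input $u:[t_k,t_{k+1})\to U$, as arbitrary functions of the record on $(0,t_k]$. For every record, $t_k\to\infty$. A *run* is a resulting solution of (3), together with a record that it fits.

A run can be continued from any time with any admissible $w$. Every deterministic sampled-data bearing controller that keeps (1) upright induces an ideal controller once the UAV's own initial state is fixed. This holds even if the UAV measures its own full state.

**Definition 2.** The bound $h$ is *trackable* if some ideal controller keeps $\|p(t)\|$ bounded, uniformly over $t\ge0$ and all runs from $\mathcal B_1$. The *critical acceleration* $h^*=h^*(F)$ is the supremum of the trackable bounds.

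Any bound below a trackable one is trackable. The dilation
$$(p(t),u(t),w(t))\mapsto(s^2p(t/s),\,u(t/s),\,w(t/s))\tag{4}$$
preserves (3) and bearings, and multiplies $N$ by $s$. The radius of the initial ball is therefore immaterial.

If $h\ge F-g$, then $w=he_3$ forces $\ddot p_3\ge0$. If $h\ge g$, then $w=-he_3$ forces $\ddot p_3\le0$. Hence no $h\ge h_0$ is trackable with any sensor, and
$$h^*\le h_0.\tag{5}$$
If $p$ were measured exactly, every $h<h_0$ could be handled by a fast-sampled sliding mode on $\dot p+cp/\sqrt{1+\|p\|^2}=0$ with small $c>0$.

**Remark 1.** Let $h<h_0$ and $\kappa=h/\bar u$, and let $p$ be a run from the origin with $w=0$. Then $p_\pm=(1\pm\kappa)p$ are runs with $w=\pm\kappa u$ and the same record. So no controller can guarantee to resolve the range within a factor smaller than $(\bar u+h)/(\bar u-h)$.

Moreover, for any offset $d$,
$$(1-\kappa)(p_+-d)-(1+\kappa)(p_--d)=2\kappa d,$$
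so $\max_\pm\|p_\pm-d\|\ge\kappa\|d\|$. Zero is thus the only offset at which exact tracking might be possible.

## 3 Control Design

Sections 3.1–3.3 construct an ideal controller for $h<\min\{h_0,\bar u/6\}$. Sections 3.4–3.5 turn any ideal controller with uniformly bounded error into a rendezvous controller for (1).

### 3.1 Approach Axis

Choose the length unit so that $h=1$. Fix $r=1+2\eta$ with $0<\eta\le1/4$ and $r\le\min\{h_0,\bar u/6\}$. Put
$$b=2.99^2/2,\qquad A=\bar u+1,\qquad\zeta=\eta/(2A).$$
Then $\|\ddot p\|\le A$, $b>4.47$ and $b^2<20$.

Let $o=(\sqrt{F(F-2r)},\,0,\,g-r)^T$ and $n=o/\|o\|$. Since $\|o-ge_3\|=F-r$, we have $o+rB\subset U$. Also
$$\|o\|^2=\bar u^2-2r(F+g)+r^2\ge(\bar u-\sqrt2r)^2-r^2\ge(37-12\sqrt2)r^2>20.$$

From $F\ge g+r$ we get $o_1\ge o_3\ge0$, so $n_1\ge1/\sqrt2>g/\bar u$. Hence there is a unit vector $\nu\perp n$ with $\nu_3=g/\bar u$. By (2) and convexity,
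$$rB\subset U,\qquad bn+rB\subset U,\qquad\bar u\nu\in U.\tag{6}$$

Define
$$\Pi=I-nn^T,\qquad z=n^Tp,\qquad\theta=\Pi p/z,\qquad G=\Pi-\theta n^T.$$
While $z>0$, the record determines the image coordinate $\theta$ and its derivative, but not the depth $z$.

### 3.2 Alignment Controller

Apply $u=bn$ until a time $t_a$. From $t_a$ to a time $t_c$, apply the sampled-and-held values of
$$u=bn-\frac{r\,G^T\xi}{\max\{\|G^T\xi\|,\mu_0\}},\qquad\xi=\dot\theta+\gamma\theta,\qquad\gamma(t)=c\max\Big\{\frac1t-\frac1{t_b},0\Big\}.\tag{7}$$
The times $t_a<t_b<t_c$ and the constants $c,\mu_0>0$ are chosen in Lemma 2.

### 3.3 Approach Controller

Reset the clock. There is a *closing* mode $\sigma=-1$ and a *braking* mode $\sigma=1$, with
$$u_\sigma=\frac{1+\sigma}2\,bn+r\frac{q}{\|q\|},\qquad q=\sigma n-K\dot\theta.\tag{8}$$
The input is sampled and held with period $\Delta$. The mode is selected at the times $t_k=k\tau$, where $\tau$ is a multiple of $\Delta$.

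During the last sampling period before each $t_k$, $k\ge1$, the input is replaced by the probe $\bar u\nu$. This gives the depth estimate
$$\hat z_k=\frac{5\bar u}{6Y_k},\qquad Y_k=\frac{\nu^T\big(\dot\theta(t_k)-\dot\theta(t_k-\Delta)\big)}\Delta.\tag{9}$$
For $1\le j<k$ and $D=t_k-t_j$, put
$$v_{jk}=\frac1D\Big(\frac75\hat z_k-\hat z_j+\int_{t_j}^{t_k}(t-t_j)\,n^Tu\,dt\Big)+\frac D2.\tag{10}$$
Each $v_{jk}$ will be an upper bound on $\dot z(t_k)$.

Let $z_s=1/100$ and $v_0=0.004\sqrt{z_s}$. At $t_k$ the controller stops if $\hat z_k\le z_s$. Otherwise it brakes if some $v_{jk}\le-v_0$, and closes if not. It therefore brakes only when the data prove that the depth is decreasing.

### 3.4 Finite Plans and Attitude Construction

A *finite plan* is a finite decision tree. Each edge carries a time interval, an open-loop input with values in $U$, and finitely many sampling times. The bearing samples are rounded to a finite set of directions, and the rounded values select the next edge. A sample $y$ is *$\varepsilon$-accurate* if
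$$\operatorname{dist}(p,\mathbb R_{\ge0}\,y)\le\varepsilon(1+\|p\|).\tag{11}$$

Since $U$ is convex and contains 0 in its interior, each input can be approximated in $L^1$ by a smooth input with values in the interior of $U$ that vanishes near both ends of its interval. We call the approximation a *maneuver*.

During each maneuver, a heading $\psi$ moves along a shortest arc to the value of $\psi_d$ sampled at the start. It follows a fixed smooth profile that is constant near both ends. With $a=ge_3-u$ and $x_\psi=(\cos\psi,\sin\psi,0)^T$, set
$$z_B=\frac a{\|a\|},\qquad y_B=\frac{z_B\times x_\psi}{\|z_B\times x_\psi\|},\qquad R_c=[\,y_B\times z_B,\ y_B,\ z_B\,],$$
$$f=m\|a\|,\qquad\hat\Omega_c=R_c^T\dot R_c,\qquad M=J\dot\Omega_c+\Omega_c\times J\Omega_c.\tag{12}$$
These expressions are nonsingular because $a_3>0$. Starting level with $\Omega=0$, system (1) executes any sequence of maneuvers exactly.

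To reach that starting condition, hold $f=mg$ and apply $M=-\bar MJ\Omega/\|J\Omega\|$ with any $\bar M>0$. This reduces $\|J\Omega\|$ to zero at rate $\bar M$. Then level the vehicle by a rest-to-rest rotation slow enough that $\|M\|\le\bar M$.

### 3.5 Scale Supervisor

A *stage* at scale 1 begins with a test. With $0=T_0<T_1<T_2<T_3$, apply maneuvers approximating $(-1)^ih_0e_1$ on $[T_{i-1},T_i]$ and sample the bearing $y_i$ at $T_i$. The test *passes* if
$$(-1)^ie_1^Ty_i\ge2c_0,\qquad i=1,2,3.$$
A failed test ends the stage. A passed test is followed by a finite plan that contracts the error. A stage at scale $s$ is the image of this stage under (4).

Fix a positive nonincreasing function $\phi$, and start at the current value of $\phi$. When a stage ends at time $t$, update
$$s\leftarrow\begin{cases}\Lambda s&\text{after a failure},\\ \max\{s/2,\phi(t)\}&\text{after a pass}.\end{cases}\tag{13}$$
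The plan and the constants $T_i$, $c_0$ and $\Lambda>1$ are fixed in the proof of Theorem 1.

## 4 Theoretical Analysis

### 4.1 Line-of-Sight Error System

Differentiating $\Pi p=z\theta$ gives
$$z\dot\theta=G\dot p,\qquad z\ddot\theta+2\dot z\dot\theta=G\ddot p=\Pi\ddot p-\ddot z\,\theta.\tag{14}$$
It follows that
$$\frac d{dt}(z^2\dot\theta)=zG\ddot p,\qquad\frac d{dt}\frac{z\|\dot\theta\|^2}2=\dot\theta^TG\ddot p-\frac32\dot z\|\dot\theta\|^2.\tag{15}$$

### 4.2 Stability Analysis

The first two lemmas use the setting of Section 3.1. The other two concern arbitrary ideal controllers. Their proofs are in Appendices A.1–A.4.

**Lemma 1.** There are $L$ and $T$ with the following property. Suppose that $\|p\|,\|\dot p\|\le L$ and
$$z\ge2,\qquad\dot z\ge0,\qquad\|\theta\|\le\zeta,\qquad\|\dot\theta\|\le1/K\tag{16}$$
when the approach controller starts. If $\tau$, then $1/K$, then $\Delta$ are small enough, every run stops by time $T$ with $X\in\mathcal B_1$. The bound $L$ may be prescribed arbitrarily.

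**Lemma 2.** There are $t_a,t_b,t_c,c$, independent of $K$, such that for sufficiently small $\mu_0$ and sampling period, the alignment controller brings every run from $\mathcal B_1$ to (16) at time $t_c$.

**Lemma 3.** Let $h<h^*$ and $\rho,\rho'>0$. Some ideal controller brings every run from $\mathcal B_\rho$ into $\{N<\rho'\}$ at a common finite time.

**Lemma 4.** Suppose an ideal controller brings every run from a compact set $\mathcal S$ into an open set $\mathcal O$ at time $T$. Then, for some $\varepsilon>0$, a finite plan does the same from $\varepsilon$-accurate samples.

**Theorem 1.** Let $F>g$ and $h<h^*$. There is $\varepsilon_0>0$ for which the controller of Sections 3.4–3.5 has the following properties. They hold for every initial state of (1), every target satisfying Assumption 1, and all bearing samples with $\|y-p/\|p\|\|\le\varepsilon_0$ when $p\ne0$.

1. The thrust satisfies $0<f<mF$, flight is upright after the initial leveling, and every bounded time interval contains finitely many samples.
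2. With $\phi(t)=\exp(-t)$, we have $\|p(t)\|+\|\dot p(t)\|\le C\exp(-t)$ and $\psi-\psi_d\to0$ modulo $2\pi$. The constant $C$ is uniform over bounded sets of initial states.
3. For any $\bar M>0$, a suitable constant $\phi$ gives $\|M\|\le\bar M$, a bounded sampling rate, and $\limsup_{t\to\infty}\|p(t)\|\le C/\bar M$. Here $C$ is independent of $\bar M$ and of the initial state.

*Proof.* The argument has four steps.

**Step 1: the test.** Before smoothing, $(-1)^i\ddot p_1\ge h_0-h>0$ on $[T_{i-1},T_i]$. We can therefore choose $T_1,T_2,T_3$ successively so that $(-1)^ip_1(T_i)\ge2$ for all runs from $\mathcal B_1$. After sufficiently fine smoothing, these values are at least 1. The runs are uniformly bounded on $[0,T_3]$, so for some $c_0>0$,
$$(-1)^ip_1(T_i)\ge3c_0\|p(T_i)\|>0.$$
If $\varepsilon_0\le c_0$, every run from $\mathcal B_1$ passes.

Conversely, a pass from any initial state implies $(-1)^ip_1(T_i)\ge c_0\|p(T_i)\|$. Write $T_2=\lambda T_1+(1-\lambda)T_3$. Then
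$$\begin{aligned}
&c_0\big(\|p(T_2)\|+\lambda\|p(T_1)\|+(1-\lambda)\|p(T_3)\|\big)\\
&\qquad\le p_1(T_2)-\lambda p_1(T_1)-(1-\lambda)p_1(T_3)\le(\bar u+h)T_3^2.
\end{aligned}$$
This bounds the three positions. Since $\ddot p$ is bounded, it also bounds $\dot p(T_3)$. A pass thus certifies $X(T_3)\in\mathcal B_\rho$ for a fixed $\rho$.

**Step 2: the contraction.** Lemmas 3 and 4 give a finite plan that takes $\mathcal B_\rho$ into $\{N<1/4\}$ from $\varepsilon$-accurate samples. Put $\varepsilon_0=\min\{c_0,\varepsilon/2,1/8\}$. Smooth the inputs so finely that, along each branch, position and velocity change by at most $\varepsilon_0$.

Given an actual trajectory $p$, let $p^0$ have the same initial state, disturbance and branch, but the unsmoothed inputs. Each actual sample satisfies
$$\operatorname{dist}(p^0,\mathbb R_{\ge0}\,y)\le\varepsilon_0+\varepsilon_0\|p\|\le\varepsilon(1+\|p^0\|).$$
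Hence $p^0$ ends in $\{N<1/4\}$, and $p$ ends in $\mathcal B_{1/2}$.

**Step 3: the supervisor.** By (4), there are constants $\bar T$ and $C_1\ge1$ such that a stage at scale $s$, starting at $X_0$, has these properties:

- It lasts between $T_3s$ and $\bar Ts$, and $N\le C_1\max\{N(X_0),s\}$ throughout.
- It passes if $N(X_0)\le s$.
- If it passes, it ends with $N\le s/2$.

Take $\Lambda=2C_1$. A failure implies $N(X_0)>s$, so it at least halves the ratio $N/s$. A pass therefore occurs after finitely many stages. From then on, (13) makes every stage start with $N\le s$. All later stages pass, and $N\le C_1s$ during them. Since $s\ge\phi(t)$, stages do not accumulate in finite time.

A string of stages that starts at scale $s$ and keeps halving lasts at most $2\bar Ts$. It must therefore end with a reset to $\phi$. For constant $\phi$, the scale is eventually equal to $\phi$.

For $\phi(t)=\exp(-t)$, each string after the first reset starts at a time $t'$ with $s=\exp(-t')\le1$. During that string, $s\le\exp(2\bar T-t)$. This proves the exponential bound. All preceding durations and state bounds are uniform over bounded sets of initial states.

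**Step 4: inputs and heading.** At scale 1 there are finitely many maneuvers, all in the interior of $U$, and heading changes are at most $\pi$. Hence $0<f<mF$, and (12) gives $\|M\|\le C_2/s^2$ at scale $s$. Consecutive samples are at least a fixed multiple of $s$ apart.

The choice $\phi=\sqrt{C_2/\bar M}$ proves item 3, with ultimate bound $C_1^2C_2/\bar M$. In item 2 the maneuver durations tend to zero, so uniform continuity of $\psi_d$ gives the heading limit. ∎

**Theorem 2.** For every $F>g$,
$$\min\Big\{g,\ F-g,\ \frac{\sqrt{F^2+g^2}}6\Big\}\le h^*\le\min\{g,F-g\}.$$
In particular, $h^*\ge(\sqrt5/6)h_0$. If
$$\frac Fg\le\frac{36+\sqrt{71}}{35}\approx1.269\qquad\text{or}\qquad\frac Fg\ge\sqrt{35}\approx5.916,$$
then global bearing-only rendezvous in upright flight is possible if and only if $h<h_0$.

*Proof.* Let $h<\min\{h_0,\bar u/6\}$. Lemma 2 fixes $t_c$, and hence a bound $L$ on $\|p(t_c)\|$ and $\|\dot p(t_c)\|$, independently of $K$. Choose $\tau,K,\Delta$ by Lemma 1. Then choose $\mu_0$ and the alignment sampling period by Lemma 2.

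Alignment followed by approach takes $\mathcal B_1$ into itself in a time between $t_c$ and $t_c+T$. The inputs lie in $U$ by (6). On records that no run fits, use $u=0$ with a fixed period. Repeating the cycle keeps $p$ uniformly bounded, so $h$ is trackable.

The upper bound is (5). The factor $\sqrt5/6$ follows from $\bar u^2\ge(g+h_0)^2+g^2\ge5h_0^2$. In the two stated ranges, $6h_0\le\bar u$, so $h^*=h_0$. Theorem 1 then gives rendezvous for $h<h_0$, and the argument preceding (5) excludes $h\ge h_0$. ∎

**Theorem 3.** There is an open interval containing $2g$ on which $h^*(F)<\min\{g,F-g\}$.

*Proof.* Normalize $g=1$ and first let $F=2$. Suppose that $h=1-\delta$ is trackable for a small $\delta>0$. By (4), rescale the controller and its initial ball so that the supremum of $\|p\|$ over all runs and times is 1. Let $V$ be the corresponding supremum of $\|\dot p\|$.

**Step 1: every run must be slow.** Here $|u_3|\le1$. If $\dot p_3=v>0$ at some time, continue with $w=he_3$. Then $\ddot p_3\ge-\delta$, so $p_3$ increases by at least $v^2/(2\delta)$. This is at most 2. The opposite sign is treated alike, so $|\dot p_3|\le2\sqrt\delta$ on all runs.

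Now continue any run with $w=he_3$ for a time $T$. With $a=e_3-u$ we have $\ddot p=(2-\delta)e_3-a$, and thus
$$\int(2-a_3)\,dt\le\delta T+4\sqrt\delta.$$
Also $a_1^2+a_2^2\le4-a_3^2\le4(2-a_3)$. By the Cauchy–Schwarz inequality, the horizontal velocity changes by at most
$$\omega=2\sqrt{T(\delta T+4\sqrt\delta)}$$
during this time. The displacement is at most 2, so the initial horizontal speed is at most $2/T+\omega$. Taking $T=\delta^{-1/6}$ gives $V\le9\delta^{1/6}$. For sufficiently small $\delta$, we have $V\le1/20$ and $h\ge0.6$.

**Step 2: the target can create speed unseen.** Choose a run and a time $t'$ with $\|p(t')\|\ge1/2$, and continue it with $w=0$. On $[t',t'+1]$ define
$$\tilde p=\lambda p,\qquad\lambda(t)=1+(t-t')^2/8.$$
This trajectory has the same state at $t'$ and fits the same record. With the same input $u$, it solves (3) for
$$\tilde w=(\lambda-1)u+2\dot\lambda\dot p+\ddot\lambda p,\qquad\|\tilde w\|\le\frac{\sqrt5}8+\frac V2+\frac14<0.6.$$
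It is therefore another continuation of the run. However,
$$\|\dot{\tilde p}(t'+1)\|\ge\frac14\Big(\frac12-V\Big)-\frac98V>V,$$
a contradiction. Hence $h^*(2)<1$.

**Step 3: nearby thrust limits.** Write $U_F$ for the set (2). For $F\le2$, inclusion gives $h^*(F)\le h^*(2)$. For $F\ge2$, the inclusion $B\subset U_2$ gives
$$U_F\subset U_2+(F-2)B\subset(F-1)U_2.$$
Dividing (3) by $F-1$ yields $h^*(F)\le(F-1)h^*(2)$. Since $h_0\to1$ as $F\to2$, the strict inequality persists near $F=2$. ∎

**Remark 2.** Both results reflect the shape of $U$. In Theorem 2, the ball of target accelerations can slide several radii inside $U$. The UAV has a strong brake in that direction, and can approach along it without knowing its speed accurately. At $F=2g$, the ball $h_0B$ is wedged between free fall and full thrust, so no such direction exists.

## 5 Conclusion

Below a single critical target acceleration, bearings of a fixed finite resolution suffice for exact global rendezvous, although the range is unobservable. The critical value equals the full-information limit at low and at high thrust-to-weight ratios, and is strictly smaller near the ratio 2.

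We have not determined $h^*$ between the two ranges of Theorem 2, nor what happens there at $h=h^*$. The gap supplied by the proof of Theorem 3 is very small. The tolerance $\varepsilon_0$ comes from compactness and is not explicit, and the probes use tilts close to $90^\circ$. Practical resolution requirements, a limited field of view and individual rotor limits remain to be treated.

## Appendix A: Proof of Lemmas

### A.1 Lemma 1

Given $L$, put
$$t_*=(L+v_0)/\eta,\qquad T=t_*+2\big(L+(L+v_0)t_*\big)/v_0.$$
Let $I$ be the closed interval from 0 to the first time at which the controller stops, $t=T$, $z=z_s/2$, or $\|\theta\|=2\zeta$. On $I$, the quantities $p,\dot p,\dot\theta,\ddot\theta$ are bounded. These bounds and all constants $C$ below are independent of $\tau,K,\Delta$.

Let $d=u-u_\sigma$ be the deviation from the unsampled law (8). Outside the probes, $\|d\|\le CK\Delta$. The probes occupy a total time of at most $(T/\tau+1)\Delta$. We choose $\Delta$ so small that $\int_I\|d\|\le1/K$.

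**The bearing is nearly constant.** Choose $C_0$ so that $\|\Pi u_\sigma\|\ge1+\eta$ whenever $K\|\dot\theta\|\ge C_0$. The vector $\Pi u_\sigma$ opposes $\dot\theta$, and $\|\ddot z\theta\|\le2\zeta A=\eta$. By (15), whenever $K\|\dot\theta\|\ge C_0$,
$$\frac d{dt}\|z^2\dot\theta\|\le z\|d\|.$$
With (16), this gives on $I$, for large $K$,
$$\|\dot\theta\|\le C/K,\qquad\|\theta\|\le\zeta+CT/K<2\zeta.\tag{A1}$$

**Effect of the modes.** For fixed $\sigma$, let $W=\sigma\dot z-Kz\|\dot\theta\|^2/2$. We have $1\le\|q\|\le C$ and $|K\ddot z\,\theta^T\dot\theta|\le\eta\|q\|$. Hence (8), (15) and (A1) give
$$\dot W=q^T\ddot p+K\ddot z\,\theta^T\dot\theta+\tfrac32K\dot z\|\dot\theta\|^2\ge\tfrac{1+\sigma}2b+\eta-C\|d\|-C/K.$$
Also $|W-\sigma\dot z|\le C/K$. On any interval $[t',t]$ of constant mode, with $\mu=C/K$,
$$\begin{aligned}
\dot z(t)&\le\dot z(t')-\eta(t-t')+\mu&&\text{when closing},\\
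\dot z(t)&\ge\dot z(t')+b(t-t')-\mu&&\text{when braking}.
\end{aligned}\tag{A2}$$

**The estimates.** Write $z_k=z(t_k)$. Averaging (14) over a probe gives
$$|z_kY_k-\bar u|\le1+\eta+C/K+C\Delta\le r\le\bar u/6.$$
Therefore $\hat z_k\le z_k\le\frac75\hat z_k$. Comparing (10) with the identity
$$D\dot z(t_k)=z_k-z_j+\int_{t_j}^{t_k}(t-t_j)\ddot z\,dt$$
yields
$$0\le v_{jk}-\dot z(t_k)\le\frac{\frac25z_k+\frac27z_j}D+D.\tag{A3}$$

**The approach is never too fast.** Let $\Gamma=-\dot z/\sqrt z$. It is $C$-Lipschitz on $I$, and $\Gamma(0)\le0$. We claim that $\Gamma<2.99$ on $I$. Suppose instead that it first reaches $2.99$ at $\bar t$.

Consider a time $t_k<\bar t$ with $\Gamma(t_k)\ge2.98$. The controller has not stopped, so $z_k>z_s$. Since $\ddot z\ge-2.5-\|d\|$ and $\dot z(0)\ge0$,
$$2.98\sqrt{z_k}\le2.5\,t_k+1/K,$$
so $t_k\ge\sqrt{z_k}$ for large $K$. For small $\tau$ there is thus an index $1\le j<k$ with $D=\kappa\sqrt{z_k}$ and $\kappa\in[0.63,0.66]$.

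The bound $\Gamma\le2.99$ gives $\sqrt{z_j}\le\sqrt{z_k}+1.495D$. By (A3),
$$\frac{v_{jk}}{\sqrt{z_k}}\le-2.98+\left[\frac{\frac25+\frac27(1+1.495\kappa)^2}\kappa+\kappa\right].$$
The bracket is convex in $\kappa$ and is below $2.976$ at both endpoints. Hence $v_{jk}\le-v_0$, and the controller brakes at $t_k$.

Let $t'$ be the last time before $\bar t$ with $\Gamma=2.98$, and let $t_k$ be the first mode-selection time at or after $t'$. If $C\tau\le0.005$, then $t_k<\bar t$ and $\Gamma(t_k)\le2.985$. The controller brakes throughout $[t_k,\bar t\,)$.

Put $v=-\dot z(t_k)+\mu$ and $H=\bar t-t_k$. For small $\mu$, we have $v^2<2.99^2z_k=2bz_k$. By (A2),
$$0<-\dot z(\bar t)\le v-bH,\qquad z(\bar t)\ge z_k-vH+bH^2/2.$$
Consequently
$$2bz(\bar t)\ge2bz_k-v^2+(v-bH)^2>\dot z(\bar t)^2,$$
which contradicts $\Gamma(\bar t)=2.99$.

**Termination.** Take $A\tau\le v_0/4$ and $\mu\le v_0/4$. By (A3), $\dot z\le-3v_0/4$ throughout each braking interval. Applying (A2) after the last braking interval in $[t',t]$, if there is one, gives
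$$\dot z(t)\le\max\{\dot z(t')-\eta(t-t'),\,-3v_0/4\}+v_0/4\qquad(t'\le t\text{ in }I).\tag{A4}$$
Thus $\dot z\le L+v_0$ on $I$, and $\dot z\le-v_0/2$ after $t_*$. The interval $I$ cannot reach $T$, since that would give $z(T)\le0$.

It cannot end with $\|\theta\|=2\zeta$, by (A1). Nor can it end with $z=z_s/2$, because $z>z_s$ at the preceding mode-selection time and $\tau$ is small. So the controller stops.

At that time $z\le0.014$. Since $z(0)\ge2$, the velocity $\dot z$ was negative earlier, and (A4) gives $\dot z\le v_0/4$ at the stop. The bound on $\Gamma$ gives $\dot z>-0.36$. Finally, $p=z(n+\theta)$ and $\dot p=\dot z(n+\theta)+z\dot\theta$, so (A1) yields $X\in\mathcal B_1$. ∎

### A.2 Lemma 2

Throughout alignment, $\|\ddot p-bn\|\le1+r\le2.5$. Hence $\ddot z-\|\Pi\ddot p\|\ge b-2.5\sqrt2>0.9$. There are therefore $t_a$ and $C$, independent of the remaining parameters, such that for $t\ge t_a$,
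$$2\le z\le Ct^2,\qquad\dot z\ge0,\qquad\|\dot p\|\le Ct,\qquad\|\theta\|\le1.$$

By (14),
$$z\dot\xi+2\dot z\xi=G\ddot p+\varrho,\qquad\varrho=z\dot\gamma\theta+\gamma G\dot p+2\gamma\dot z\theta.$$
Since $\gamma\le c/t$ and $|\dot\gamma|\le c/t^2$, we can fix $c$, independently of $t_b$, so that $\|\varrho\|\le\eta$ and $\gamma z\|\xi\|\le\eta$.

We have $Gn=-\theta$, and $\|G^T\xi\|\ge\|\xi\|$ because $\xi\perp n$. The law (7) thus gives
$$\xi^TG\ddot p\le-b\,\xi^T\theta-2\eta\|\xi\|+\mu_1.\tag{A5}$$
Here $\mu_1$ is $r\mu_0$ plus a bound on the effect of sampling. On any fixed horizon, it can be made arbitrarily small by reducing first $\mu_0$ and then the sampling period.

For $E=z\|\xi\|^2/2+b\|\theta\|^2/2$, it follows that
$$\dot E\le-\eta\|\xi\|-b\gamma\|\theta\|^2+\mu_1\le-2\gamma E+\mu_1.$$
The value $E(t_a)$ is bounded independently of $t_b$, while $\int_{t_a}^{t_b}\gamma\,dt\to\infty$ as $t_b\to\infty$. Choose $t_b$ so that $E(t)\le b\zeta^2/4+\mu_1t$ for $t\ge t_b$. Provided $\mu_1t_c\le b\zeta^2/4$, we obtain $E\le b\zeta^2/2$ and $\|\theta\|\le\zeta$ on $[t_b,t_c]$.

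On that interval $\xi=\dot\theta$. Put $Q=z\|\dot\theta\|^2/2$. By (15), (A5) and $b\zeta\le\eta$,
$$\dot Q\le-\eta\|\dot\theta\|+\mu_1\le-\frac{\sqrt Q}{Ct}+\mu_1.$$
The function $\tilde Q=Q-\mu_1(t-t_b)$ is nonincreasing. While positive, it satisfies $\frac d{dt}\sqrt{\tilde Q}\le-1/(2Ct)$. Since $\int dt/t$ diverges, we can fix $t_c$, independently of $\mu_1$, so that $\tilde Q(t_c)\le0$.

Then $\|\dot\theta(t_c)\|^2\le\mu_1t_c$, and a sufficiently small $\mu_1$ gives (16). ∎

### A.3 Lemma 3

By (4), we may take $\rho=1$. Choose a trackable $h'>h$, and an ideal controller for $h'$ whose runs from $\mathcal B_2$ have uniformly bounded positions. Their accelerations are bounded, so their velocities are uniformly bounded too. Let $C$ bound both positions and velocities.

For $0<c\le1/2$, introduce a virtual time $\vartheta$ and a virtual error by
$$t(\vartheta)=\frac{1-\exp(-c\vartheta)}c,\qquad\tilde p(\vartheta)=\exp(2c\vartheta)\,p(t(\vartheta)).$$
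The virtual error has the same bearing as $p$, so the chosen controller can be run in virtual time. With primes denoting $d/d\vartheta$,
$$\tilde p'=2c\tilde p+\exp(c\vartheta)\dot p,\qquad\tilde p''=u+w+3c\tilde p'-2c^2\tilde p.$$
The virtual initial state lies in $\mathcal B_2$.

Choose $c$ with $(3c+2c^2)(C+1)\le h'-h$. As long as $\|\tilde p\|$ and $\|\tilde p'\|$ are at most $C+1$, the virtual trajectory is a run for $h'$, and both are then at most $C$. By continuity, they stay at most $C$ for all $\vartheta$. Hence
$$\|p\|\le C\exp(-2c\vartheta),\qquad\|\dot p\|\le2C\exp(-c\vartheta).$$
Stopping at a sufficiently large fixed $\vartheta$ proves the lemma. ∎

### A.4 Lemma 4

Let $\mathcal S$ be a compact set of states and $t\le T$. Call $(t,\mathcal S)$ *robust* if, for some $\varepsilon>0$, a finite plan on $[t,T]$ takes the $\varepsilon$-neighborhood of $\mathcal S$ into $\mathcal O$ for all disturbances and all $\varepsilon$-accurate samples. If $\mathcal S\subset\mathcal O$, then $(T,\mathcal S)$ is robust.

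Fix an input on $[t,t']$. For a record $y$ on $(t,t']$, let $\mathcal S_y$ be the set of end states of the trajectories from $\mathcal S$ that fit $y$. Trajectories from a compact set form a compact subset of $C^1[t,t']$ by the Arzelà–Ascoli theorem. Fitting $y$ is a closed condition, so $\mathcal S_y$ is compact.

**Claim.** If $(t',\mathcal S_y)$ is robust for every nonempty $\mathcal S_y$, then $(t,\mathcal S)$ is robust.

For $j\ge1$, sample at the times $t+i(t'-t)/j$, $1\le i\le j$, and round each sample to a finite $1/j$-net of the sphere. Rounding turns a $1/j$-accurate sample into a $2/j$-accurate one.

For each of the finitely many rounded sequences $\omega$, let $\mathcal Q_{j,\omega}$ consist of the trajectories that start within distance $1/j$ of $\mathcal S$ and for which all entries of $\omega$ are $2/j$-accurate. This set is compact. Let $\mathcal E_{j,\omega}$ be its set of end states.

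It suffices to find one $j$ for which $(t',\mathcal E_{j,\omega})$ is robust whenever $\mathcal E_{j,\omega}$ is nonempty. We then attach the corresponding plans to the first edge, and take the least of their tolerances and $1/j$.

Suppose there is no such $j$, and choose an offending $\omega_j$ for each $j$. The sets $\mathcal Q_{j,\omega_j}$ lie in one compact subset of $C^1[t,t']$. A subsequence therefore converges in the Hausdorff metric to a nonempty compact set $\mathcal Q$ of trajectories from $\mathcal S$.

For each $t''\in(t,t']$, choose sampling times tending to $t''$ along this subsequence. Let $y(t'')$ be a limit point of the corresponding entries of $\omega_j$. Passing to the limit in (11) shows that every member of $\mathcal Q$ fits this one record $y$.

By hypothesis, $(t',\mathcal S_y)$ is robust with some tolerance $\varepsilon$. For large $j$ in the subsequence, $\mathcal E_{j,\omega_j}$ lies within $\varepsilon/2$ of $\mathcal S_y$, so it is robust too. This contradiction proves the claim.

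Now suppose that the pair $(0,\mathcal S)$ in the lemma is not robust. Apply the claim to the ideal controller's first input. It gives a piece of record whose set of end states is nonempty and not robust. Feed that piece to the controller and repeat, truncating at $T$.

The decision times cannot accumulate, so $T$ is reached after finitely many steps. The resulting set is not robust. But it is a compact set of end states of runs, so it lies in $\mathcal O$ and is robust. This contradiction completes the proof. ∎
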